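\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\FAR}{\mathsf{FAR}}
\newcommand{\PDC}{\mathsf{PDC}}
\newcommand{\PTC}{\mathsf{PTC}}
\newcommand{\WL}{\mathsf{WL}}
\newcommand{\CL}{\mathsf{CL}}
\newcommand{\PhiW}{\Phi_{\mathrm W}}
\newcommand{\PhiC}{\Phi_{\mathrm C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\title{Concealing the Outlying Sensors in\\ Data-Efficient Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
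\maketitle

\begin{abstract}
A sensor network can detect a change at an unknown subset of its sensors while sampling rarely before the change, at no first-order cost in delay. The known algorithms do this by waking the affected sensors, so an eavesdropper who sees when the sensors sample and transmit learns where the change is. The cost of concealing it is studied for independent observations with known distributions, with message contents and the alarm kept secret. A bound $\delta$ on the Kullback--Leibler divergence between the post-change and pre-change laws of the sensors' activity is added to the constraints on false alarms, duty cycle and transmission rate. For one outlying sensor of unknown identity, the minimum delay is found in closed form, to first order as the false alarm rate goes to zero. Under Lorden's criterion, with a worst-case bound on the divergence and duty cycle $\beta$, the unconstrained delay is multiplied by $1+c(1-\beta)/\beta$, where $c\in(0,1]$ solves $c-1-\log c=\delta$. Under Pollak's criterion, with an average bound, the factor is given by a second formula that changes form at $\delta=\beta-1-\log\beta$. The lower bounds hold for every outlying subset and allow feedback. If $\delta>0$, no policy without feedback attains them for two distinct overlapping subsets. For $m$ outlying sensors among at least $2m$ identical ones, without feedback, the first-order minimax Lorden delay relative to that of fractional sampling tends to $c$ as $m\beta\to0$ and to $1$ as $m\beta\to\infty$.
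\end{abstract}

\section{Introduction}

Sensor networks are deployed to notice rare events, and sometimes only the owner of the network should notice them. A reserve that watches for an endangered animal does not want to lead a poacher to it \cite{kamat}. An intruder should not learn that he has been picked up. Encryption hides what the sensors say. It does not hide when a radar or sonar sensor probes its surroundings, or when a radio transmits.

Detecting such events is a problem of quickest change detection (QCD), whose minimax formulations are due to Lorden \cite{lorden} and Pollak \cite{pollak}. Decentralized versions are studied in \cite{veeravalli,mei05}, and changes at an unknown subset of the sensors in \cite{mei10,fellouris}; see \cite{halme} for a recent survey. Banerjee and Veeravalli added a constraint on the fraction of time that observations are taken before the change \cite{bv13}. In \cite{bv15} they treated a network with an unknown outlying subset, a duty cycle constraint and a transmission constraint. They showed that neither constraint costs anything to first order, whichever subset is affected. Their benchmark is fractional sampling, in which each observation is taken with probability $\beta$ regardless of the data. Its delay is larger by the factor $1/\beta$.

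The algorithms of \cite{bv15} gain this factor because an affected sensor stays awake while the others sleep. Their activity therefore displays the outlying subset, whereas that of fractional sampling displays nothing. We ask how much of the gain survives when the activity may depend on the change only to a limited extent. We measure this dependence by a Kullback--Leibler (K-L) divergence, called the leakage, and bound it by $\delta$. Our results are of first order as the false alarm rate goes to zero, with the network and the other constraints fixed.

\begin{enumerate}
\item We prove closed-form lower bounds on the Lorden delay under a worst-case leakage constraint, and on the Pollak delay under an average one. They hold for every outlying subset, even if the subset is known and feedback is allowed (Theorem~\ref{thm:lower}).
\item For one outlying sensor of unknown identity, an algorithm without feedback attains these bounds, for every duty cycle and every $\delta$ (Theorem~\ref{thm:opt}). This determines the whole trade-off between zero leakage and the performance in \cite{bv15}.
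\item For $\delta>0$, no policy without feedback attains the bounds for two distinct overlapping subsets (Theorem~\ref{thm:overlap}). So the uniform optimality found in \cite{bv15} is lost.
\item Let $m$ out of at least $2m$ identical sensors be affected, and consider the Lorden delay without feedback. The full gain is available as $m\beta\to0$, and no gain is available as $m\beta\to\infty$ (Theorem~\ref{thm:regimes}). Feedback restores it for every $m$ (Corollary~\ref{cor:feedback}). In the classical problem feedback has no first-order value \cite{mei05}.
\end{enumerate}

Earlier work on privacy in QCD protects other things. Lau and Tay \cite{lau} sanitize the observations, and \cite{xie,zhang} make the stopping time differentially private with respect to individual observations. Russo and Proutiere \cite{russo} control a stochastic system so that an observer receives information about a change at a low K-L rate. The closest formulation is that of Lo and Bloch \cite{lo}, where a covertness budget limits the total probing effort in a Bayesian problem. In our problem the probing is public, and only its dependence on the change is charged. Eavesdroppers who learn from adaptive queries or controls appear in \cite{tsitsiklis,chang}, without a change point.

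Several of our ingredients have precedents. Hiding real messages in dummy traffic with exponential gaps, and shortening a gap when an event occurs, was proposed by Shao et al.\ \cite{shao}. Using sparse samples to trigger dense ones is central to \cite{bv13,chandar}. Our change of measure is that of Lai \cite{lai}. Part (i) of Lemma~\ref{lem:cycle} is a stationary version of the extremal property of the exponential law among distributions that are new better than used in expectation \cite{barlow}.

\section{Data-Efficient Outlying Sequence Detection}\label{sec:model}

There are $L$ sensors and a fusion center. The observations $X_{n,\ell}$, $n\ge1$, $1\le\ell\le L$, are independent. Under $\Prob_\gamma^\kappa$, the density of $X_{n,\ell}$ is $f_{1,\ell}$ if $n\ge\gamma$ and $\ell$ belongs to the nonempty set $\kappa$, and it is $f_{0,\ell}$ otherwise. Under $\Prob_\infty$ there is no change. The densities are known, and we assume only that
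\[
0<I_\ell:=D(f_{1,\ell}\|f_{0,\ell})<\infty .
\]

Let $S_{n,\ell}$ indicate that sensor $\ell$ takes the observation $X_{n,\ell}$, and let $T_{n,\ell}$ indicate that it sends a message at time $n$. Decisions may use random coins, private or shared, that are drawn as time goes on and are independent of the data. A policy is \emph{local} if $S_{n,\ell}$ depends only on the coins and the samples that sensor $\ell$ took before time $n$, and its message or silence depends only on the coins and its samples up to time $n$. In a policy \emph{with feedback}, the samples of all sensors may be used in the same way. The alarm time $\tau$ is a stopping time of the messages and the coins. Let $\mathcal I_n$ be generated by the coins drawn and the samples taken up to time $n$.

The delays and the false alarm rate are
\[
\WADD_\kappa=\sup_\gamma\operatorname*{ess\,sup}\E_\gamma^\kappa[(\tau-\gamma)^+\mid\mathcal I_{\gamma-1}],\qquad
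\CADD_\kappa=\sup_\gamma\E_\gamma^\kappa[\tau-\gamma\mid\tau\ge\gamma],\qquad
\FAR=\frac1{\E_\infty\tau}.
\]
Suprema are over $\gamma$ with $\Prob_\infty(\tau\ge\gamma)>0$. We assume $\E_\infty\tau<\infty$, since otherwise the delays are infinite by the lower bound of \cite{lai}. The pre-change duty cycle and transmission cost are
\[
\PDC_\ell=\frac{\E_\infty\sum_{n\le\tau}S_{n,\ell}}{\E_\infty\tau},\qquad
\PTC_\ell=\frac{\E_\infty\sum_{n\le\tau}T_{n,\ell}}{\E_\infty\tau}.
\]
These are the long-run averages of \cite{bv15}, computed for a network that is restarted after each false alarm. The restart matters for lower bounds, because an average over one infinite run does not charge any finite initial period. Our algorithm has the same costs under both definitions.

The constraints are
\begin{equation}\label{eq:constraints}
\FAR\le\alpha,\qquad \PDC_\ell\le\beta_\ell,\qquad \PTC_\ell\le\sigma_\ell,\qquad \ell=1,\dots,L,
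\end{equation}
with fixed $\beta_\ell\in(0,1)$ and $\sigma_\ell\in(0,1]$. We write
\[
A=|\log\alpha|,\qquad I_\kappa=\sum_{\ell\in\kappa}I_\ell,\qquad
\beta_\kappa=\frac1{I_\kappa}\sum_{\ell\in\kappa}\beta_\ell I_\ell ,
\]
and $o(1)$ refers to $\alpha\to0$.

Every policy with $\FAR\le\alpha$ has delay at least $(1+o(1))A/I_\kappa$ \cite{lai}. Under additional moment conditions, the DE-Censor-Max algorithm of \cite{bv15} has this delay when $|\kappa|=1$, and the DE-Censor-Sum algorithm, with a threshold chosen as in \cite{mei10}, has it for every $\kappa$.

In fractional sampling, sensor $\ell$ takes each observation independently with probability $\beta_\ell$. We let it report periodically, and let the fusion center run one CuSum test for each subset. This is an i.i.d.\ model with K-L number $\beta_\kappa I_\kappa$, so the delay is $(1+o(1))A/(\beta_\kappa I_\kappa)$ for every $\kappa$.

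\section{Problem Formulation with a Leakage Constraint}

An eavesdropper knows the policy and observes the \emph{activity}
\[
O_n=(S_{n,\ell},T_{n,\ell})_{\ell=1}^L,\qquad n\ge1 .
\]
She does not see the sample values, the coins, the message contents or the alarm. At time $\tau$ the fusion center notifies the sensors in secret. The network then produces cover activity by an arbitrary causal rule, which is part of the policy. Locality is required only up to time $\tau$.

It is essential that she sees the sampling, as she would with active sensors. If she saw only the transmissions, periodic encrypted reports would conceal everything at no first-order cost.

Let $K_\gamma^\kappa$ be the K-L divergence of the law of $(O_n)_{n\ge\gamma}$ under $\Prob_\gamma^\kappa$ from its law under $\Prob_\infty$, both conditioned on $\{\tau\ge\gamma\}$ and on $O_1,\dots,O_{\gamma-1}$. In parallel with the two delays, we define the worst-case and the conditional average leakage by
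\[
\WL_\kappa=\sup_\gamma\operatorname*{ess\,sup}K_\gamma^\kappa,\qquad
\CL_\kappa=\sup_\gamma\E_\infty[K_\gamma^\kappa\mid\tau\ge\gamma],
\]
where the essential supremum is taken on $\{\tau\ge\gamma\}$. By the chain rule, $\CL_\kappa$ bounds the divergence of the entire activity record given $\tau\ge\gamma$. For example, suppose that one sensor, chosen uniformly, is affected before any false alarm, and that $\CL_{\{\ell\}}\le\delta$ for all $\ell$. By Fano's inequality, the eavesdropper names that sensor with probability at most $(\delta+\log2)/\log L$, however long she listens.

Let $\cK$ be a family of candidate subsets, and let $0\le\delta<\infty$.

\begin{problem}\label{prob:W}
Minimize $\WADD_\kappa$ for $\kappa\in\cK$, subject to \eqref{eq:constraints} and $\max_{\kappa\in\cK}\WL_\kappa\le\delta$.
\end{problem}

\begin{problem}\label{prob:C}
Minimize $\CADD_\kappa$ for $\kappa\in\cK$, subject to \eqref{eq:constraints} and $\max_{\kappa\in\cK}\CL_\kappa\le\delta$.
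\end{problem}

Let $c=c(\delta)\in(0,1]$ be the solution of $c-1-\log c=\delta$, and let $\delta_\beta=\beta-1-\log\beta$. Then $c\ge\beta$ exactly when $\delta\le\delta_\beta$. Define
\begin{align}
\PhiW(\beta,\delta)&=1+c\,\frac{1-\beta}{\beta},\label{eq:PhiW}\\
\PhiC(\beta,\delta)&=
\begin{cases}
1+\dfrac{2c-c^2-\beta^2}{2\beta},&\delta\le\delta_\beta,\\[2mm]
1+(1-\beta)\exp\Big(-\dfrac{\delta-\delta_\beta}{1-\beta}\Big),&\delta>\delta_\beta.
\end{cases}\label{eq:PhiC}
\end{align}
Both functions are continuous and strictly decreasing in $\delta$, and tend to $1$ as $\delta\to\infty$.

\begin{theorem}\label{thm:lower}
Let $\kappa\in\cK$. As $\alpha\to0$, feasible policies, with or without feedback, satisfy
\begin{align*}
\WADD_\kappa&\ge\big(\PhiW(\beta_\kappa,\delta)+o(1)\big)A/I_\kappa\quad\text{in Problem~\ref{prob:W}},\\
\CADD_\kappa&\ge\big(\PhiC(\beta_\kappa,\delta)+o(1)\big)A/I_\kappa\quad\text{in Problem~\ref{prob:C}}.
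\end{align*}
\end{theorem}

The proof is in Section~\ref{sec:lower}. The first bound is a weighted mean of the delays of full and fractional sampling, with weight $c$ on the latter. Hence fractional sampling is asymptotically optimal for Problem~\ref{prob:W} when $\delta=0$, for every $\kappa$. Also, policies that satisfy \eqref{eq:constraints} and have delay $(1+o(1))A/I_\kappa$ must have unbounded leakage.

For Problem~\ref{prob:C} we will use the parameter
\[
\bar c=c\quad\text{if }\delta\le\delta_\beta,\qquad
\bar c=\beta e^{-(\delta-\delta_\beta)/(1-\beta)}\quad\text{if }\delta>\delta_\beta .
\]
In the second case $\bar c<\beta$, and
\begin{equation}\label{eq:case2}
\delta=-(1-\beta)(1+\log\bar c)-\beta\log\beta,\qquad \PhiC=1+\bar c(1-\beta)/\beta .
\end{equation}

\section{A Data-Efficient Algorithm with Bounded Leakage}

The idea is to spend the duty cycle on bursts, each just long enough to detect the change. Before the change the bursts are decoys. A sensor that suspects a change shortens its sleep. If an exponential sleep has its mean multiplied by $c$, the divergence is $c-1-\log c$, and only one sleep has to be shortened.

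\begin{algorithm}[DE-Burst-Max]\label{alg}
Let $F=\lceil A^{1/2}\rceil$, $k=\lceil A^{1/4}\rceil$ and $b=\log(L/\alpha)$. Time is divided into frames of $F$ slots. Sensor $\ell$ has its own parameters $\epsilon>0$, $s\ge0$, $0<\lambda_0\le\lambda_1$, and $r_0,r_1$, where either $r_0=r_1=1$ or $0<r_1\le r_0<1$. It sets
\[
N=\Big\lceil\frac{(1+\epsilon)b}{(F-k)I_\ell}\Big\rceil .
\]
Let $\alpha$ be so small that $k<F$ and $\lambda_1<N$. The sensors use independent coins and act as follows.
\begin{enumerate}
\item \emph{Pilot.} Sample the first $k$ slots of every frame. Set $\xi=1$ if the log-likelihood ratio of these samples is positive, and $\xi=0$ otherwise.
\item \emph{Schedule.} Sample the other $F-k$ slots only during a burst, which lasts $N$ frames. At the end of a burst, go to sleep with probability $r_\xi$, and otherwise start another burst. A sleep consists of $\lfloor sN\rfloor$ resting frames followed by waiting frames. At the end of each waiting frame, start a burst with probability $\lambda_\xi/N$. Here $\xi$ is the bit of the frame that has just ended. Under $\Prob_\infty$ the state (position in a burst, position in a rest, or waiting) is a Markov chain. Start it in its stationary law.
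\item \emph{Test.} Start with $C=0$. After each burst frame, replace $C$ by $\max\{C,0\}$ plus the log-likelihood ratio of the $F-k$ non-pilot samples. Raise a flag if $C\ge b$.
\item \emph{Padding.} Let $q_i$ be the $\Prob_\infty$-probability that $C\ge b$ at its $i$th update, given that this has not happened earlier. If $C<b$ at the $i$th update, raise a flag with probability $(e^{-b}-q_i)/(1-q_i)$. In a frame outside a burst, raise a flag with probability $e^{-b}$.
\item \emph{Report.} In the last slot of every frame, send a message saying whether a flag is raised. The fusion center stops at the first flag.
\item \emph{Cover.} From the frame of the alarm on, continue the schedule and the reports, with $\xi$ replaced by an independent bit that has the pre-change law of $\xi$.
\end{enumerate}
\end{algorithm}

The padding only serves to simplify the analysis. It is well defined because $q_i\le e^{-b}$. Indeed, the event that $C\ge b$ at update $i$ is increasing in the independent increments, and it has probability at most $e^{-b}$ by the maximal inequality for likelihood ratios. The event that there was no earlier crossing is decreasing. The two events are therefore nonpositively correlated \cite{esary}.

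For a target pair $(\beta,\delta)$ in Problem~\ref{prob:W}, we use
\begin{equation}\label{eq:parW}
s=0,\qquad r_0=r_1=1,\qquad \lambda_0=\frac{\beta}{1-\beta},\qquad \lambda_1=\frac{\lambda_0}{c}.
\end{equation}
In Problem~\ref{prob:C} with $\delta>0$, we use
\begin{equation}\label{eq:parC}
s=\Big(\frac{\bar c}{\beta}-1\Big)^+,\quad
r_0=\min\Big\{1,\frac{1-\beta}{1-\bar c}\Big\},\quad
r_1=r_0\min\Big\{1,\frac{\bar c}{\beta}\Big\},\quad
\lambda_0=\frac{\beta}{1-\bar c},\quad \lambda_1=\frac{\lambda_0}{\bar c}.
\end{equation}
In the limit, the gap between bursts is exponential under \eqref{eq:parW}. Under \eqref{eq:parC} it is a shifted exponential when $\delta<\delta_\beta$, and an exponential with an atom at zero when $\delta>\delta_\beta$.

\section{Asymptotic Optimality of the DE-Burst-Max Algorithm}

\subsection{Performance Analysis}

For the parameters of sensor $\ell$, put
\[
M=1+r_0(s+1/\lambda_0),\qquad w=1-\frac{1-r_1}{M},\qquad
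J=\frac{\lambda_0}{\lambda_1}-1-\log\frac{\lambda_0}{\lambda_1}.
\]
Let $D(r_1\|r_0)$ be the divergence between Bernoulli laws with means $r_1$ and $r_0$.

\begin{theorem}\label{thm:perf}
With fixed parameters, Algorithm~\ref{alg} has $\FAR\le\alpha$, $\PTC_\ell\to0$ and $\PDC_\ell\to1/M$. For $\kappa=\{\ell\}$,
\begin{align}
\CADD_\kappa&\le(1+\epsilon)\frac{A}{I_\ell}\Big(1+\frac{r_1s+r_0s^2/2}{M}+\frac{w}{\lambda_1}+o(1)\Big),\label{eq:perfC}\\
\CL_\kappa&\le\frac{D(r_1\|r_0)}{M}+wJ+o(1).\label{eq:leakC}
\end{align}
If $s=0$ and $r_0=r_1=1$, then also
\begin{equation}\label{eq:perfW}
\WADD_\kappa\le(1+\epsilon)\frac{A}{I_\ell}\Big(1+\frac1{\lambda_1}+o(1)\Big),\qquad \WL_\kappa\le J+o(1).
\end{equation}
If $\lambda_0=\lambda_1$ and $r_0=r_1$, both leakages are zero.
\end{theorem}

\begin{proof}
Note that $N\to\infty$, $k/F\to0$ and $NF=(1+\epsilon+o(1))A/I_\ell$. Both error probabilities of the pilot test are at most $(\int\sqrt{f_{0,\ell}f_{1,\ell}})^k\to0$.

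\emph{Before the change.} Given the states so far and no earlier flag, each sensor raises a flag with probability exactly $e^{-b}$, independently of the others. The states move by the same kernel whether or not a flag has been raised. So $\tau/F$ is geometric and independent of the whole state sequence, and $\E_\infty\tau\ge e^b/L=1/\alpha$. Also $\PTC_\ell=1/F$. The stationary probabilities of bursting, resting and waiting tend to $1/M$, $r_0s/M$ and $r_0/(\lambda_0M)$, and the position within a burst or a rest is uniform. This gives $\PDC_\ell\to1/M$.

\emph{Delay.} Let $j_0$ be the frame that contains $\gamma$. Given $\tau\ge\gamma$, the state in frame $j_0$ has the stationary law. Let the schedule run on real pilot bits forever, which changes nothing up to the alarm. Let $R$ be the number of burst frames after $j_0$ needed for the sum of their increments to reach $b$. The alarm comes no later than the end of the $R$th such frame. The variable $R$ is independent of the schedule and of $\mathcal I_{\gamma-1}$.

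The log-likelihood ratio $Z$ of one post-change sample has mean $I_\ell$ and satisfies $\E e^{-Z}\le1$. Chernoff's bound therefore gives a constant $c_\epsilon>0$ such that $\Prob(R>i)\le e^{-c_\epsilon i(F-k)}$ for all $i\ge N$. Thus $\E(R-N)^+\to0$. Each burst frame beyond the $N$th requires at most one more sleep, so these frames add $o(N)$ frames to the mean delay.

The first $N$ burst frames require at most one sleep. From a waiting state, the mean number of sleeping frames is $N(1/\lambda_1+o(1))$. From a resting state we add the remaining rest, which averages $N(s/2+o(1))$. From a burst state it is $N(r_1(s+1/\lambda_1)+o(1))$, unless $j_0$ is the last frame of the burst. In that case, which has probability $O(1/N)$, it is $O(N)$. Averaging gives \eqref{eq:perfC}. If $s=0$ and $r_0=r_1=1$, the bound $N(1/\lambda_1+o(1))$ holds for every history, which gives the delay in \eqref{eq:perfW}.

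\emph{Leakage.} The activity is a function of the states of the sensors. The states up to frame $j_0$ have the same conditional law under both measures. By convexity and data processing, it suffices to bound the divergence of the later states given these. Given the states and flags so far, the next transition has its pre-change kernel if the alarm has been raised. Otherwise it differs only through the bit of the affected sensor. By the chain rule and convexity, the divergence is at most the expected sum of the one-step divergences over the transitions made before the alarm.

A waiting frame after $j_0$ contributes
\[
\frac1N\Big(\lambda_1\log\frac{\lambda_1}{\lambda_0}-\lambda_1+\lambda_0+o(1)\Big)=\frac{\lambda_1J+o(1)}{N},
\]
and frame $j_0$, if it is a waiting frame, contributes $O(1/N)$. One sleep thus contributes $J+o(1)$. The end of a burst contributes $D(r_1\|r_0)+o(1)$ after frame $j_0$, and $O(1)$ in frame $j_0$. It contributes nothing if $r_0=r_1$. Other transitions are deterministic.

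Before the first $N$ burst frames are completed, a burst ends with probability $1/M+o(1)$ and a sleep occurs with probability $w+o(1)$. Later frames contribute $O(\E(R-N)^+)$. This proves \eqref{eq:leakC}. When $r_0=r_1=1$, the bound $J+o(1)$ holds from every state. If $\lambda_0=\lambda_1$ and $r_0=r_1$, the schedule ignores the data.
\end{proof}

\begin{theorem}\label{thm:opt}
Let $\cK=\{\{1\},\dots,\{L\}\}$. For each of the two problems, Algorithm~\ref{alg} can be tuned to be feasible for all small $\alpha$ and to satisfy, for all $\ell$ simultaneously,
\begin{align*}
\WADD_{\{\ell\}}&=\big(\PhiW(\beta_\ell,\delta)+o(1)\big)A/I_\ell\quad\text{in Problem~\ref{prob:W}},\\
\CADD_{\{\ell\}}&=\big(\PhiC(\beta_\ell,\delta)+o(1)\big)A/I_\ell\quad\text{in Problem~\ref{prob:C}}.
\end{align*}
It is therefore asymptotically optimal, even among policies with feedback.
\end{theorem}

\begin{proof}
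Both \eqref{eq:parW} and \eqref{eq:parC} give $M=1/\beta$. Under \eqref{eq:parW}, we have $J=\delta$ and $1+1/\lambda_1=\PhiW$.

Under \eqref{eq:parC} with $\delta\le\delta_\beta$, we have $r_0=r_1=w=1$ and $J=\delta$. The bracket in \eqref{eq:perfC} tends to
\[
1+\frac{c^2-\beta^2}{2\beta}+\frac{c(1-c)}{\beta}=\PhiC .
\]
With $\delta>\delta_\beta$, we have $s=0$ and $w=(1-\beta)/(1-\bar c)$, so the bracket tends to $1+\bar c(1-\beta)/\beta=\PhiC$. Also $(1-r_1)/(1-r_0)=1/\beta$, so $D(r_1\|r_0)=r_1\log\bar c-\log\beta$. Since $w=1-\beta+\beta r_1$, the bound \eqref{eq:leakC} tends to
\[
\beta r_1\log\bar c-\beta\log\beta+w(\bar c-1-\log\bar c)=-\beta\log\beta-(1-\beta)(1+\log\bar c)=\delta .
\]
For Problem~\ref{prob:C} with $\delta=0$, take $s=(1-\beta)/\beta$, $r_0=r_1=1$ and $\lambda_0=\lambda_1=1/\epsilon$. The leakage is zero, $M>1/\beta$, and the limit of the bracket tends to $\PhiC(\beta,0)$ as $\epsilon\to0$.

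Now design sensor $\ell$ for targets $\beta_\ell'<\beta_\ell$ and $\delta'<\delta$, or $\delta'=0$ if $\delta=0$. By Theorem~\ref{thm:perf} the algorithm is feasible for small $\alpha$. Let $\beta'_\ell\to\beta_\ell$, $\delta'\to\delta$ and $\epsilon\to0$ sufficiently slowly. Continuity gives the upper bounds, and Theorem~\ref{thm:lower} gives the lower bounds.
\end{proof}

\begin{corollary}\label{cor:feedback}
Suppose that all $\beta_\ell$ are equal and that all $\kappa\in\cK$ have the same $I_\kappa$. In each problem, a policy with feedback attains the bound of Theorem~\ref{thm:lower} for all $\kappa\in\cK$ simultaneously.
\end{corollary}

\begin{proof}
Once per frame, each sensor reports its pilot bit and its log-likelihood ratio. The fusion center runs one schedule for the whole network, and announces in a periodic encrypted broadcast whether the next frame is a burst frame. It takes $\xi$ to be the largest pilot bit, sets $b=\log(|\cK|/\alpha)$, and uses $I_\kappa$ in the definition of $N$. It runs one CuSum statistic for each $\kappa\in\cK$. By the correlation inequality used above, the conditional probability of a first crossing in any frame is at most $\alpha$, and we pad it to $\alpha$. Both error probabilities of $\xi$ tend to zero, so the proofs of Theorems~\ref{thm:perf} and~\ref{thm:opt} apply to this schedule.
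\end{proof}

\subsection{Proof of the Lower Bound}\label{sec:lower}

We first pass to a continuous-time limit of the sampling pattern, seen from a typical change point. Let $\mathcal Y$ be the set of nondecreasing $1$-Lipschitz functions on $\mathbb R$ that vanish at $0$. It is a compact metric space under locally uniform convergence. For $\bY=(Y_\ell)\in\mathcal Y^L$, let
\[
Y_\kappa=\sum_{\ell\in\kappa}I_\ell Y_\ell/I_\kappa,\qquad
\cF=\sigma\big(Y_\ell(t):t\le0,\ 1\le\ell\le L\big).
\]
For $Y\in\mathcal Y$, let $H_y(Y)=\inf\{t\ge0:Y(t)\ge y\}$. In Problem~\ref{prob:W}, a \emph{weight} is any bounded nonnegative $\cF$-measurable function. In Problem~\ref{prob:C}, the only weight is the constant $1$.

\begin{lemma}\label{lem:limit}
Consider feasible policies along a sequence $\alpha\to0$ whose delay for $\kappa\in\cK$ is at most $(d+o(1))A/I_\kappa$, with $d<\infty$. There are a law $P$ of $\bY$ and a law $Q$ of a pair $(\bY,\zeta)\in\mathcal Y^L\times[0,\infty)$ such that, for every weight $g$:
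\begin{enumerate}
\item[(a)] Under $P$, $\bY$ has stationary increments and $\E_PY_\ell(1)\le\beta_\ell$. The laws $P$ and $Q$ agree on $\cF$.
\item[(b)] $\E_Q[g\zeta]\le d\,\E_Pg$, and $Y_\kappa(\zeta)\ge1$ $Q$-almost surely.
\item[(c)] $\E_Q[gh]\le\E_P[g(\delta+e^h-1)]$ for every bounded measurable function $h$ of $\bY$.
\item[(d)] If the policies are local, $Q$ extends to a further path $\tilde\bY$ that equals $\bY$ on $(-\infty,\zeta]$. Given $\cF$, the law of $(\tilde Y_\ell)_{\ell\notin\kappa}$ under $Q$ is that of $(Y_\ell)_{\ell\notin\kappa}$ under $P$.
\end{enumerate}
If the hypothesis holds for several subsets, $P$ can be taken to be the same for all of them, up to the unit of time.
\end{lemma}

\begin{proof}
Let $t_\alpha=A/I_\kappa$. Draw $\Gamma=\gamma$ with probability $\Prob_\infty(\tau\ge\gamma)/\E_\infty\tau$. Then run the network under $\Prob_\infty(\cdot\mid\tau\ge\gamma)$ to define $P^\alpha$, and under $\Prob_\gamma^\kappa(\cdot\mid\tau\ge\gamma)$ to define $Q^\alpha$. With $S_{n,\ell}=0$ for $n\le0$, set
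\[
Y_\ell(t)=\frac1{t_\alpha}\int_0^{t\,t_\alpha}S_{\Gamma+\lfloor x\rfloor,\ell}\,dx,\qquad
\zeta=\frac{\tau-\Gamma+1}{t_\alpha}\in[0,\infty].
\]
For local policies, define $\tilde\bY$ in the same way from the decisions that the sensors would make if they were never notified. By compactness, the laws of these objects converge along a subsequence to limits $P$ and $Q$. The construction under $P^\alpha$ depends on $\kappa$ only through $t_\alpha$, which proves the last assertion.

(a) For a sequence $(V_n)$ of random variables with values in $[0,1]$,
\[
\E_{P^\alpha}V_\Gamma=\frac{\E_\infty\sum_{n\le\tau}V_n}{\E_\infty\tau}.
\]
Hence
\begin{equation}\label{eq:shift}
|\E_{P^\alpha}V_{\Gamma+j}-\E_{P^\alpha}V_\Gamma|\le j\alpha,\qquad P^\alpha(\tau-\Gamma+1\le j)\le j\alpha .
\end{equation}
Since $\alpha t_\alpha\to0$, the first inequality gives stationarity in the limit. With $V_n=S_{n,\ell}$ it gives the bound on the mean. The variable $\Gamma$ and the activity before it have the same joint law under $P^\alpha$ and $Q^\alpha$, so the limits agree on $\cF$.

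(b) For continuous weights, the first inequality follows from the definition of the delay and lower semicontinuity. It extends to all weights by approximation, and it shows that $\zeta<\infty$.

For the second, fix $B,\eta>0$ and consider the open set $E=\{\zeta<B,\ Y_\kappa(\zeta)<1-2\eta\}$. Each decision to sample precedes the sample. So the successive samples taken from time $\Gamma$ on by a sensor $\ell\in\kappa$ form an initial segment of an i.i.d.\ sequence with density $f_{1,\ell}$. By the strong law, with $Q^\alpha$-probability $1-o(1)$, the log-likelihood ratio of the first $j$ of them is at most $jI_\ell+\eta A/L$ for all $j\le Bt_\alpha$. On $E$, the log-likelihood ratio of all samples taken in $[\Gamma,\tau]$ is then at most $(1-\eta)A$. A change of measure and \eqref{eq:shift} give
\[
Q^\alpha(E)\le e^{(1-\eta)A}Bt_\alpha\alpha+o(1)\to0 .
\]
Thus $Q(E)=0$ for all $B$ and $\eta$.

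(c) Condition on $\Gamma$ and the earlier activity. The variational formula for the divergence gives
\[
\E_{Q^\alpha}[h\mid\cdot\,]\le K_\Gamma^\kappa+\log\E_{P^\alpha}[e^h\mid\cdot\,]\le K_\Gamma^\kappa+\E_{P^\alpha}[e^h-1\mid\cdot\,].
\]
Multiply by $g$, average, and use the leakage constraint. The result passes to the limit for continuous $g$ and $h$. Bounded approximation in $L^1(P+Q)$ gives the general case.

(d) The condition that $\tilde\bY=\bY$ on $(-\infty,\zeta]$ is closed, so it holds in the limit. The event $\{\tau\ge\gamma\}$, the earlier activity and $(\tilde Y_\ell)_{\ell\notin\kappa}$ do not involve the post-change samples of the sensors in $\kappa$. So the past of $\bY$ and $(\tilde Y_\ell)_{\ell\notin\kappa}$ have the same joint law under $P^\alpha$ and $Q^\alpha$. By \eqref{eq:shift}, $\tilde\bY$ and $\bY$ agree on any bounded interval with $P^\alpha$-probability tending to one.
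\end{proof}

The next lemma solves the limiting problem. In it, $W$ is the time spent asleep while one unit of information is collected.

\begin{lemma}\label{lem:cycle}
Let $\bY$ have stationary increments under $P$, and let $Y$ be a convex combination of the $Y_\ell$ with $\E_PY(1)\le\beta$, where $0<\beta<1$. Put $W=H_1(Y)-1\in[0,\infty]$ and $\varphi_\theta=\E_P[e^{-\theta W}\mid\cF]$ for $\theta>0$.
\begin{enumerate}
\item[(i)] If $\varphi_\theta\ge g_0$ almost surely for a constant $g_0>0$, then $\theta(1-\beta)g_0\le\beta(1-g_0)$.
\item[(ii)] If $-\log\varphi_\theta\le\theta(d-1)+\delta$ almost surely for each $\theta$, then $d\ge\PhiW(\beta,\delta)$.
\item[(iii)] If $\E_P[-\log\varphi_\theta]\le\theta(d-1)+\delta$ for each $\theta$, then $d\ge\PhiC(\beta,\delta)$.
\item[(iv)] If $\delta>0$ and $d$ equals the bound in (ii) or (iii), then almost surely $Y'(t)\in\{0,1\}$ for almost every $t$.
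\end{enumerate}
\end{lemma}

\begin{proof}
Let $a(t)=\limsup_{j\to\infty}j\,(Y(t)-Y(t-1/j))$. This is a stationary version of $Y'$. The variable $a=a(0)$ is $\cF$-measurable, and $\E a\le\beta$.

By the ergodic theorem, $Y(t)/t$ has the same limit as $t\to+\infty$ and as $t\to-\infty$, so this limit is $\cF$-measurable. On the event that it is zero, $Y\equiv0$ almost surely, and hence $\varphi_\theta=0$. Each of the hypotheses excludes this. Thus $Y(\pm\infty)=\pm\infty$ almost surely.

\emph{A cycle identity.} Let $U$ be uniform on $(0,1)$ and independent of $\bY$. Cut time at the points
\[
e_j=\inf\{t\in\mathbb R:Y(t)\ge U+j\},\qquad j\in\mathbb Z .
\]
Then $e_{-1}<0<e_0$. The elapsed and the remaining sleep in the current cycle are
\[
u=\int_{e_{-1}}^0(1-a(t))\,dt,\qquad v=\int_0^{e_0}(1-a(t))\,dt .
\]
The variable $u$ depends only on $U$ and the past. Since $e_0\le H_1(Y)$ and $W=\int_0^{H_1(Y)}(1-a(t))\,dt$, we have $v\le W$. We claim that for bounded measurable $\chi$,
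\begin{equation}\label{eq:cycle}
\E[(1-a)\chi(u,v)]=\E\Big[a\int_0^W\chi(x,W-x)\,dx\Big].
\end{equation}

A time shift by $t$ replaces $U$ by $U-Y(t)$ modulo $1$, which is again uniform and independent of $\bY$. So the points $e_j$ are stationary jointly with the increments of $\bY$. Let $W(t)$ be $W$ for the path shifted to $t$. The total sleep in $[e_j,e_{j+1}]$ is $W(e_j)$. For $\chi\ge0$, the Palm inversion formula \cite[Ch.~1]{baccelli} writes the left side of \eqref{eq:cycle} as the expected sum, over $e_j\in(0,1]$, of the time integral over $[e_j,e_{j+1}]$. Taking the elapsed sleep as the variable of integration gives
\[
\E\sum_{j:\,e_j\in(0,1]}\int_0^{W(e_j)}\chi(x,W(e_j)-x)\,dx .
\]
Averaging over $U$ turns the sum into an integral over $(0,1]$ against $dY(t)=a(t)\,dt$. Stationarity then gives \eqref{eq:cycle}. The case $\chi=1$ reads $\E[aW]=1-\E a$, so both sides are finite, and signed $\chi$ follow by linearity.

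(i) Take $\chi=e^{-\theta v}$. Since $a$ is $\cF$-measurable,
\begin{equation}\label{eq:chain}
\theta(1-\beta)g_0\le\theta\,\E[(1-a)e^{-\theta W}]\le\theta\,\E[(1-a)e^{-\theta v}]=\E[a(1-e^{-\theta W})]\le\beta(1-g_0).
\end{equation}

(ii) Let $\delta>0$, and take $\theta=\frac{(1-c)\beta}{c(1-\beta)}$ and $g_0=e^{-\theta(d-1)-\delta}$. Part (i) gives $g_0\le c$. Hence $\theta(d-1)\ge-\log c-\delta=1-c$, which is $d\ge\PhiW$. For $\delta=0$, the hypothesis holds with every positive $\delta$, and we use continuity.

(iii) Put $\theta=\beta/\bar c$, $s=(\bar c/\beta-1)^+$, and
\[
p_0=\max\{\bar c,\beta\}\,e^{-\theta s},\qquad p(x)=\bar c\,e^{-\theta(s-x)^+}.
\]
For every $p>0$ we have $-\log\varphi_\theta\ge1-\log p-\varphi_\theta/p$. Use $p=p_0$ with weight $a$, and $p=p(u)$ with weight $1-a$. Then $v\le W$ and \eqref{eq:cycle} give
\begin{align}
\E[-\log\varphi_\theta]
&\ge\E\Big[a\Big(1-\log p_0-\frac{e^{-\theta W}}{p_0}\Big)\Big]+\E\Big[(1-a)\Big(1-\log p(u)-\frac{e^{-\theta W}}{p(u)}\Big)\Big]\notag\\
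&\ge\E[a\,G(W)],\label{eq:tangent}
\end{align}
where
\[
G(y)=1-\log p_0+\int_0^y(1-\log p(x))\,dx-z(y),\qquad
z(y)=\frac{e^{-\theta y}}{p_0}+\int_0^y\frac{e^{-\theta(y-x)}}{p(x)}\,dx .
\]

We bound $G$ below by an affine function. If $s=0$, then $z(0)=1/\beta$. If $s>0$, then $\theta(1+s)=1$ and $z(y)=(1+y)e^{\theta(s-y)}/\bar c$ on $[0,s]$. So again $z(s)=1/\beta$, and on $[0,s]$,
\[
G'(y)=1-\log\bar c+\theta(s-y)\big(1-e^{\theta(s-y)}/\bar c\big)\le1-\log\bar c .
\]
For $y\ge s$ we have $z'=1/\bar c-\theta z$, so $z\equiv1/\beta$ and $G'\equiv1-\log\bar c$ there. Therefore $G(y)\ge G(s)+(1-\log\bar c)(y-s)$ for all $y\ge0$. That is,
\[
G(y)\ge(1-\log\bar c)(1+y)-\mu,\qquad \mu=\frac1\beta+\log\frac{p_0}{\bar c}-\frac{\theta s^2}{2}.
\]
If $\delta\le\delta_\beta$, then $\beta\mu=1-c/2+\beta^2/(2c)$. If $\delta>\delta_\beta$, then $\beta\mu=1+\beta\log(\beta/\bar c)$. In both cases $\mu>0$. Since $\E[a(1+W)]=1$ and $\E a\le\beta$, we obtain
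\[
\theta(d-1)+\delta\ge1-\log\bar c-\beta\mu .
\]
In the first case this reads $\theta(d-1)\ge1-c/2-\beta^2/(2c)$. In the second, by \eqref{eq:case2}, it reads $\theta(d-1)\ge1-\beta$. Each is equivalent to $d\ge\PhiC$.

(iv) If $d$ equals the bound, then \eqref{eq:chain} or \eqref{eq:tangent} holds with equality throughout. So $v=W$ almost surely on $\{a<1\}$. Since $U$ can be arbitrarily small, on this event $a(\cdot)=1$ almost everywhere on $\{t:0<Y(t)<1\}$. By stationarity and Fubini's theorem, almost surely, almost every $t$ with $a(t)<1$ has the following property: $a(\cdot)=1$ almost everywhere on $\{t':0<Y(t')-Y(t)<1\}$.

Suppose that $\{t:0<a(t)<1\}$ has positive measure. Choose a density point $t$ in this set that has the property. Then $0<Y(t')-Y(t)<1$ for all $t'\in(t,t+1)$. So $a(\cdot)=1$ almost everywhere on $(t,t+1)$, which contradicts the choice of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
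Suppose that the delay divided by $A/I_\kappa$ tends to $d<\infty$ along a sequence, and apply Lemma~\ref{lem:limit}. Let $W=H_1(Y_\kappa)-1$, so that $W\le\zeta-1$ under $Q$. In (c), take
\[
h=-\theta(W\wedge j)-\log\E_P[e^{-\theta(W\wedge j)}\mid\cF].
\]
Then $\E_P[g(e^h-1)]=0$. Using (a) and (b), and letting $j\to\infty$ by monotone convergence, we get
\[
\E_P[-g\log\varphi_\theta]\le(\theta(d-1)+\delta)\,\E_Pg
\]
for every weight $g$. This is the hypothesis of Lemma~\ref{lem:cycle}(ii) in Problem~\ref{prob:W}, and of Lemma~\ref{lem:cycle}(iii) in Problem~\ref{prob:C}, with $Y=Y_\kappa$ and $\beta=\beta_\kappa$.
\end{proof}

\section{More Than One Outlying Sensor}

With equal duty cycles, Corollary~\ref{cor:feedback} shows that the bounds of Theorem~\ref{thm:lower} are the optimal delays of an oracle that knows $\kappa$ and has feedback. Without a leakage constraint, one local policy matches the oracle for all subsets \cite{bv15}. With a positive finite bound on the leakage, this is impossible.

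\begin{theorem}\label{thm:overlap}
Let $\delta>0$, and let $\kappa,\kappa'\in\cK$ be distinct and not disjoint. In either problem, no sequence of feasible local policies with $\alpha\to0$ attains the bound of Theorem~\ref{thm:lower} for both $\kappa$ and $\kappa'$.
\end{theorem}

\begin{proof}
Suppose that one does, and apply Lemma~\ref{lem:limit} to both subsets. By Lemma~\ref{lem:cycle}(iv), the derivative of $Y_\kappa$ takes only the values $0$ and $1$, almost everywhere and $P$-almost surely. It is an average, with positive weights, of derivatives in $[0,1]$. So the paths $Y_\ell$, $\ell\in\kappa$, coincide. The same holds for $\kappa'$, and hence for $\kappa\cup\kappa'$.

We may assume that there is a sensor $i\in\kappa'\setminus\kappa$. Then $Y_i=Y_\kappa$ under $P$. Let $Q$ and $d$ belong to $\kappa$. Taking $h$ in (c) to be a large multiple of the indicator of a $P$-null set shows that this set is $Q$-null. So $Y_i=Y_\kappa$ under $Q$ too, and $\tilde Y_i(\zeta)=Y_\kappa(\zeta)\ge1$. By (d) and (b),
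\[
\E_P[gH_1(Y_\kappa)]=\E_P[gH_1(Y_i)]=\E_Q[gH_1(\tilde Y_i)]\le d\,\E_Pg
\]
for every weight $g$. Jensen's inequality gives $-\log\varphi_\theta\le\theta\,\E_P[W\mid\cF]$. Thus the hypothesis of Lemma~\ref{lem:cycle}(ii) or (iii) holds with $0$ in place of $\delta$. This is a contradiction, because both bounds are strictly decreasing in $\delta$.
\end{proof}

In Problem~\ref{prob:W} the loss vanishes for small duty cycles. Define
\[
x=\frac{2}{c(\delta)\min_\ell I_\ell}\;\max_{\kappa\in\cK}\sum_{\ell\in\kappa}\frac{\beta_\ell I_\ell}{1-\beta_\ell}.
\]

\begin{theorem}\label{thm:small}
For any family $\cK$, Algorithm~\ref{alg} can be tuned to be feasible for Problem~\ref{prob:W} for all small $\alpha$, with
\[
\WADD_\kappa\le\Big((1+x)\,c\Big(\frac{\delta}{1+x}\Big)+o(1)\Big)\frac{A}{\beta_\kappa I_\kappa}\qquad\text{for all }\kappa\in\cK .
\]
\end{theorem}

The lower bound of Theorem~\ref{thm:lower} is at least $(c(\delta)+o(1))A/(\beta_\kappa I_\kappa)$. The ratio of the two bounds therefore tends to one as $x\to0$, for all subsets at once.

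\begin{proof}
Use \eqref{eq:parW} with a common $\epsilon$ and targets $\beta'_\ell<\beta_\ell$ and $\delta'<\delta/(1+x)$, or $\delta'=0$ if $\delta=0$. Index the parameters by the sensor, and let $N_*=\max_\ell N_\ell$ and $\nu=\sum_{\ell\in\kappa}\lambda_{1,\ell}/N_\ell$. Since $c(\delta')\ge c(\delta)$, we have $2N_*\nu\le x+o(1)$.

All bursts in progress at time $\gamma$ end within $N_*$ frames. After that, unless a sensor in $\kappa$ has already started a new burst, all of them are waiting. One of them then starts a burst with probability $(1+o(1))\nu$ in each frame. The new burst lasts at most $N_*$ frames and raises a flag with probability $1-o(1)$. If it does not, the argument repeats. So from any history the mean number of frames until the alarm is at most
\[
(1+o(1))(2N_*+1/\nu)\le(1+x+o(1))/\nu .
\]

As in the proof of Theorem~\ref{thm:perf}, each of these frames contributes at most $(\delta'+o(1))\nu$ to the leakage. Hence $\WL_\kappa\le\delta$ for small $\alpha$, the leakage being exactly zero if $\delta=0$. Finally,
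\[
F/\nu\le(1+\epsilon+o(1))\,c(\delta')A\Big/\sum_{\ell\in\kappa}\beta'_\ell I_\ell .
\]
Let the targets approach their limits, and let $\epsilon\to0$, sufficiently slowly.
\end{proof}

Now let the sensors be identical, with K-L number $I$ and duty cycle constraint $\beta$. Let $\cK$ consist of all subsets of size $m$, where $L\ge2m$. Consider the ratio
\[
\frac{\inf\ \max_{\kappa\in\cK}\WADD_\kappa}{A/(m\beta I)},
\]
where the infimum is over local policies that are feasible for Problem~\ref{prob:W}. The denominator is the first-order delay of fractional sampling. Let $\underline\rho$ and $\overline\rho$ be the lower and upper limits of this ratio as $\alpha\to0$.

\begin{theorem}\label{thm:regimes}
Fix $\delta$. Uniformly in $L\ge2m$, both $\underline\rho$ and $\overline\rho$ tend to $c(\delta)$ as $m\beta\to0$, and to $1$ as $m\beta\to\infty$. If feedback is allowed, the corresponding ratio tends to $\beta+c(\delta)(1-\beta)$ as $\alpha\to0$, for every $m$.
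\end{theorem}

\begin{proof}
The last statement follows from Corollary~\ref{cor:feedback}. The limit as $m\beta\to0$ follows from Theorems~\ref{thm:lower} and~\ref{thm:small}, because $x=2m\beta/((1-\beta)c)$. Fractional sampling gives $\overline\rho\le1$. It remains to bound $\underline\rho$ from below. The idea is that a typical half of the sensors samples about as much as the other half, and an unaffected half cannot speed up.

Apply Lemma~\ref{lem:limit} to all $\kappa\in\cK$ with $d=\underline\rho/\beta\le1/\beta$, and write $Q_\kappa$ for the limits. Arrange the first $2m$ sensors in pairs. Let $\kappa$ range over the $2^m$ sets that contain one sensor of each pair, and let $\kappa'$ be the set of their partners. The path $\bar Y=(Y_\kappa+Y_{\kappa'})/2$ does not depend on $\kappa$. Fix $\eta\in(0,1/9)$, put $B=1/(\eta\beta)$ and $\omega=\eta^3m\beta$, and define
\[
t_1=H_{1-\eta}(\bar Y)\wedge B,\qquad t_2=H_{1-2\eta}(Y_{\kappa'})\wedge B,\qquad t_3=H_{1-3\eta}(\bar Y)\wedge B .
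\]
Let $E_\kappa$ be the event that $|Y_\kappa-\bar Y|\ge\eta$ at time $t_1$ or at time $t_3$.

For a fixed path and a uniformly chosen $\kappa$, the difference $Y_\kappa-\bar Y$ is a sum of the terms $(Y_{2i-1}-Y_{2i})/(2m)$ with independent random signs. At $t_1$ and at $t_3$ we have $0\le Y_\ell\le B$ and $\bar Y\le1$, so the squares of these terms sum to at most $B/(2m)$. By Hoeffding's inequality, the average of $P(E_\kappa\mid\cF)$ over $\kappa$ is at most $4e^{-\omega}$. Part (c) of Lemma~\ref{lem:limit}, with $h=\omega\mathbf 1_{E_\kappa}$, then shows that the average of $Q_\kappa(E_\kappa\mid\cF)$ is at most $(\delta+4)/\omega$.

Outside $E_\kappa$ we have $t_3\le t_2\le t_1$ and $Y_\kappa(t_1)<1$. Under $Q_\kappa$, the last inequality gives $t_1<\zeta$. So the time $\tilde t_2$, defined like $t_2$ from $\tilde\bY$, is at most $\zeta$ outside $E_\kappa$. By (d) and (b),
\[
\E_P[t_3\mid\cF]\le\E_{Q_\kappa}[\tilde t_2\mid\cF]+B\,P(E_\kappa\mid\cF)\le d+B\,Q_\kappa(E_\kappa\mid\cF)+B\,P(E_\kappa\mid\cF).
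\]
Averaging over $\kappa$, and using $4e^{-\omega}\le2/\omega$, gives $\E_P[t_3\mid\cF]\le d'$ almost surely, where
\[
\beta d'=\underline\rho+\frac{\delta+6}{\eta^4m\beta}.
\]

Let $m\beta$ be so large that $\beta d'\le2$. Put $y=1-3\eta$ and $\theta=\beta\sqrt\eta$. Since $t_3\ge y$, we have
\[
e^{-\theta(H_y(\bar Y)-y)}\ge1-\theta(t_3-y)-t_3/B .
\]
The conditional mean of the left side given $\cF$ is therefore at least
\[
g_0=1-\theta\big(d'-y+\sqrt\eta\,d'\big)\in[1-3\sqrt\eta,\,1].
\]
Apply Lemma~\ref{lem:cycle}(i) to the path $t\mapsto\bar Y(yt)/y$, with $\theta y$ in place of $\theta$. It gives $\theta y(1-\beta)g_0\le\beta(1-g_0)$, and hence
\[
(1+\sqrt\eta)\,\beta d'\ge y\big(\beta+(1-\beta)g_0\big)\ge(1-3\eta)(1-3\sqrt\eta).
\]
Let $m\beta\to\infty$, and then $\eta\to0$.
\end{proof}

\section{Numerical Results}

Table~\ref{tab} evaluates \eqref{eq:PhiW} and \eqref{eq:PhiC} for $\beta=0.1$. The entries are first-order limits and not simulations at a finite false alarm rate. On this scale fractional sampling has the value $10$, and the algorithms of \cite{bv15} have the value $1$.

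\begin{table}[h]
\centering
\caption{Optimal delay for one outlying sensor, divided by $A/I_\ell$, for $\beta=0.1$}
\label{tab}
\begin{tabular}{l|cccccc}
Leakage $\delta$ (nats) & $0$ & $0.5$ & $1$ & $2$ & $3$ & $5$\\ \hline
$\PhiW$ (Lorden) & $10.00$ & $3.72$ & $2.43$ & $1.47$ & $1.17$ & $1.02$\\
$\PhiC$ (Pollak) & $5.95$ & $3.51$ & $2.41$ & $1.46$ & $1.15$ & $1.02$
\end{tabular}
\end{table}

One nat of leakage removes about $84\%$ of the excess Lorden delay of fractional sampling, and this fraction does not depend on $\beta$. Since $c(\delta)\sim e^{-1-\delta}$ for large $\delta$, each further nat eventually divides the excess by $e$. The first column shows that coin tossing is not the best data-independent schedule under Pollak's criterion. Nearly periodic bursts with a random phase are faster, by a factor that tends to two as $\beta\to0$.

\section{Conclusions}

We studied how much data-efficient detection can gain over fractional sampling when the sensors' activity may reveal only a bounded amount of information about the change. For one outlying sensor we found the optimal first-order delay under both minimax criteria. For overlapping candidate subsets and positive leakage, the sensors cannot match the oracle without feedback. Under Lorden's criterion, with $m$ outlying sensors among at least $2m$ identical ones, the loss vanishes as $m\beta\to0$ and removes the whole gain as $m\beta\to\infty$.

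We have not determined the optimal local policy for overlapping subsets at intermediate values of $m\beta$, or under Pollak's criterion. Second-order terms and other measures of leakage, such as differential privacy, also remain open.

\end{document}
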